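\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tX}{\tilde X}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tod}{\overset{D}{\longrightarrow}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}
\title{On principal asymmetric least squares with heavy tails: two spurious directions and the tail index $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theory of principal asymmetric least squares (PALS) assumes that the response has a finite variance. We ask what PALS estimates without this assumption. For elliptical predictors, the extreme responses add at most two spurious directions, however many expectile levels are used. For normal predictors, contrasts across the levels remove both. The resulting estimator is root-$n$ asymptotically normal under a first moment condition, where PALS itself is slower. In location-scale regressions with tail index $\gamma<1$, expectiles do not exist. The estimator is nevertheless consistent if and only if $\gamma>2/3$, or $\gamma>1/2$ when every direction enters the scale. In this range it needs no coverage condition, and it finds symmetric directions that PALS misses under light tails. For $\gamma<2/3$, the law of the fitted hyperplanes is asymptotically free of the location function in total variation.
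\end{abstract}
\begin{keyword}
central space \sep expectile regression \sep infinite mean \sep stable law.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $Y$ be a real response and $X\in\R^p$ a predictor. Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a matrix $B$ with few columns such that
\[
Y\perp\!\!\!\perp X\mid B^\top X .
\]
The smallest column space with this property is the central space. We write it as $\cS$, and its dimension as $d$.

Sliced inverse regression (Li, 1991) and principal support vector machines (Li, Artemiou and Li, 2011) estimate $\cS$ from a discretized response. Principal quantile regression (Wang, Shin and Wu, 2018) and principal asymmetric least squares (PALS) (Soale and Dong, 2020) use the response itself, in order to detect heteroscedasticity. PALS fits a penalized expectile regression (Newey and Powell, 1987) at several levels and extracts $d$ principal directions from the slopes. Its loss grows quadratically, and its asymptotic theory requires $E(Y^2)<\infty$.

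Beyond this condition, known results are discouraging. Least squares inherits the tails of the error (Mikosch and de Vries, 2013). In the work closest to ours, Holzmann and Klar (2016) show that for tail index $1<\gamma<2$ a sample expectile has a stable limit at the slow rate $n^{1/\gamma-1}$. For $\gamma<1$ there is no population expectile. The usual remedy is to change the objective function, as in Zhou and Zhu (2016) for dimension reduction and Man et al.\ (2022) for expectile regression.

PALS, however, needs only the span of its slopes. We therefore ask how many dimensions of this span heavy tails can damage, and whether the rest still determines $\cS$. We show that the damage is confined to two dimensions, one for each tail, and that it can be removed after the fits have been computed. This restores the root-$n$ rate under a first moment condition. It also gives consistency for $2/3<\gamma<1$, where every individual slope diverges, and no use of the fitted hyperplanes can go below $2/3$ for location directions. In this range the outliers even help. They throw the hyperplanes into random positions, which breaks the symmetries that hide directions from PALS. Symmetry can be broken deliberately by transforming the data (Prendergast and Garnham, 2014); here the noise does it. We know of no earlier consistency result based on expectile fits when the mean is infinite.

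Section 2 gives the underlying population identity. Section 3 defines the estimator and treats a finite mean, and Section 4 treats an infinite mean. Examples follow in Section 5 and limitations in Section 6. The two appendices contain the proofs.

\section{Population level development}

We fix $\lambda>0$ and levels $0<\tau_1<\cdots<\tau_K<1$ with $K\ge3$, and assume $1\le d\le p-2$. The PALS slopes are affine equivariant, and we state all results on the scale $E(X)=0$, $\mathrm{Var}(X)=I_p$. On this scale an elliptical $X$ is spherical. Let $P$ be the orthogonal projection onto $\cS$ and $Q=I_p-P$. Put $\tX=(1,X^\top)^\top$. For $\theta=(\alpha,\beta)\in\R\times\R^p$ we call $\beta$ the slope part and write $t=\theta^\top\tX$. A subscript $k$ stands for $\tau_k$, and $[v_k]$ is the matrix with columns $v_1,\ldots,v_K$.

With $y_\pm=\max(\pm y,0)$, the asymmetric least squares loss is $\rho_\tau(y)=\tau y_+^2+(1-\tau)y_-^2$. Define
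\begin{gather*}
\psi_\tau(y)=\tau y_+-(1-\tau)y_-,\qquad w_\tau(y)=1-\tau+(2\tau-1)\I(y>0),\\
g_\tau(y,t)=\psi_\tau(y)-\psi_\tau(y-t)=\int_0^t w_\tau(y-u)\,du .
\end{gather*}
Since $|g_\tau(y,t)|\le|t|$, the map
\begin{equation}\label{G}
G_\tau(\theta)=\lambda^{-1}(0,\beta)+E\{g_\tau(Y,t)\tX\}
\end{equation}
is defined for every response. It is Lipschitz and strongly monotone, and hence a bijection of $\R^{p+1}$.

\begin{theorem}\label{pop}
Suppose $X$ is spherical. For every $\theta$, the slope part of $G_\tau(\theta)$ has the form
\[
\omega_\tau(\theta)\beta-D_\tau(\theta),\qquad \omega_\tau(\theta)\ge\lambda^{-1},\quad D_\tau(\theta)\in\cS .
\]
If $X$ is normal, this holds with $\omega_\tau(\theta)=\lambda^{-1}+E\{w_\tau(Y-t)\}$.
\end{theorem}

We always use this choice of $\omega_\tau$ for normal $X$. The argument is the familiar one of Brillinger (1983). What matters here is that the identity holds at every $\theta$, including those to which outliers push the fit.

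Now suppose that
\begin{equation}\label{mom}
X\text{ is normal},\qquad E\|Y\tX\|<\infty,\qquad Y\text{ given }X\text{ has no atoms}.
\end{equation}
Let $\theta_\tau=(\alpha_\tau,\beta_\tau)$ solve $G_\tau(\theta)=E\{\psi_\tau(Y)\tX\}$. When $E(Y^2)<\infty$, it minimizes the PALS objective $\|\beta\|^2+\lambda E\{\rho_\tau(Y-t)\}$. Write $\omega_\tau=\omega_\tau(\theta_\tau)$. Theorem \ref{pop} gives
\[
\omega_\tau\beta_\tau=\tau E(Y_+X)-(1-\tau)E(Y_-X)+D_\tau(\theta_\tau)\in\cS .
\]
The terms that are unbounded in $Y$ are affine in $\tau$. To remove them, let $C\in\R^{K\times(K-2)}$ have orthonormal columns orthogonal to $(1,\ldots,1)^\top$ and $(\tau_1,\ldots,\tau_K)^\top$, and set $M=[\omega_k\beta_k]C$. On a fine grid this detrending loses no direction.

\begin{corollary}\label{noloss}
Under \eqref{mom} there is $\delta>0$ such that $\spn(M)=\spn\{\beta_\tau:0<\tau<1\}$ whenever every point of $(0,1)$ is within $\delta$ of a level.
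\end{corollary}

\section{Sample level estimation}

For an i.i.d.\ sample of size $n$, let $E_n$ be the sample average and $\hat\Sigma=E_n(XX^\top)-\bar X\bar X^\top$. With the centering absorbed in the intercept, the PALS fits are
\[
\hat\theta_k=(\hat\alpha_k,\hat\beta_k)=\operatorname*{argmin}_{\theta}\ \beta^\top\hat\Sigma\beta+\lambda E_n\{\rho_k(Y-\theta^\top\tX)\}.
\]
Let $\hat P_q$ project onto the $q$ leading eigenvectors of $\hat\Lambda=\sum_k\hat\beta_k\hat\beta_k^\top$. The estimator of Soale and Dong (2020) is $\hat P_d$. Define
\[
\hat\omega_k=\lambda^{-1}+E_n\{w_k(Y-\hat\theta_k^\top\tX)\},\qquad \hat M=[\hat\omega_k\hat\beta_k]C .
\]
The \emph{detrended PALS estimator} $\hat P^*$ is the projection onto the $d$ leading left singular vectors of $\hat M$. It requires only the usual slopes and the number of positive residuals at each level. The average weight in $\hat\omega_k$ also appears in the linearization of Holzmann and Klar (2016), and Bellec (2022) uses observable rescalings of a similar kind in single-index models.

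Let $U_n^\pm=E_n(Y_\pm\tX)$, with slope parts $u_n^\pm$. We write $s_j(A)$ for the $j$th singular value of $A$, $A^\dagger$ for its Moore--Penrose inverse and $\|A\|=s_1(A)$. The next result assumes no moment of $Y$.

\begin{theorem}\label{two}
Suppose $X$ is spherical with $E\|X\|^4<\infty$. Let $a_n\ge1$ satisfy $U_n^\pm=O_P(a_n)$, and put $\nu_n=a_nn^{-1/2}$. Then every $\hat\beta_k$ is within distance $O_P(\nu_n)$ of $\cS+\spn(u_n^+,u_n^-)$. If $X$ is normal, then also
\begin{gather}
\hat M=[D_k(\hat\theta_k)]C+O_P(\nu_n),\label{Mhat}\\
s_d(P\hat M)\,\|(I_p-\hat P_{d+2})P\|=O_P(\nu_n).\label{contain}
\end{gather}
\end{theorem}

Under \eqref{mom} we may take $a_n=1$. We say that a random sequence has \emph{exact order} $r_n$ if its ratio to $r_n$ and the reciprocal ratio are both $O_P(1)$.

\begin{theorem}\label{finite}
Suppose \eqref{mom} holds and $M$ has rank $d$.

(a) Let $\xi=C^\top\{g_k(Y,\theta_k^\top\tX)+\lambda^{-1}\beta_k^\top X\}_{k\le K}$, and let $\mathrm{vec}(N)$ be centered normal with covariance $E(\xi\xi^\top)\otimes Q$. Then
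\[
\sqrt n(\hat P^*-P)\tod NM^\dagger+(NM^\dagger)^\top ,
\]
and $\|(I_p-\hat P_{d+2})P\|=O_P(n^{-1/2})$.

(b) Suppose also that $\Pr(\pm Y>u)\sim c_\pm u^{-\gamma}$ as $u\to\infty$, with $c_\pm>0$ and $1<\gamma<2$. Then eigenvalues $d+1$ and $d+2$ of $\hat\Lambda$ have exact order $n^{2/\gamma-2}$, and all later ones are $O_P(n^{-1})$. If $\sum_k\beta_k/\omega_k\ne0$, then $\|\hat P_d-P\|$ has exact order $n^{1/\gamma-1}$.
\end{theorem}

By Corollary \ref{noloss}, on a fine grid the rank assumption is just the coverage condition that PALS needs anyway.

\section{Sufficient dimension reduction with infinite mean}

Consider the model
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\varepsilon,\qquad \Pr(\pm\varepsilon>u)\sim c_\pm u^{-\gamma},\quad c_\pm>0,
\end{equation}
where $X\sim N(0,I_p)$ is independent of $\varepsilon$. The functions $m$ and $\sigma>0$ are continuously differentiable, and $|m|$, $\|\nabla m\|$, $\sigma$, $1/\sigma$ and $\|\nabla\sigma\|$ are at most $ce^{c\|x\|}$ for some $c$. In this section at least four of the levels differ from $1/2$.

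The central space is spanned by the values of $\nabla m$ and $\nabla\sigma$. Let $\cS_1$ be the span of the values of $\nabla\sigma$, and define
\[
(\gamma^*,\delta_n)=
\begin{cases}
(2/3,\ n^{1/\gamma-3/2})&\text{if }\cS_1\ne\cS,\\
(1/2,\ n^{1/2-\gamma})&\text{if }\cS_1=\cS .
\end{cases}
\]
Fix an integer $L\ge d/2$ and split the sample into $L$ blocks of equal size. Compute $\hat M$ in each block and place the results side by side before forming $\hat P^*$. For $d\le2$ we may take $L=1$, so that no splitting is needed.

\begin{theorem}\label{main}
Assume \eqref{model} with $0<\gamma<1$. If $\gamma>\gamma^*$, then $\|\hat P^*-P\|$ has exact order $\delta_n$. If $\gamma\le\gamma^*$, then $\hat P^*$ is not consistent.
\end{theorem}

No coverage condition appears, and $m$ and $\sigma$ may have any symmetry. The thresholds come from three orders of magnitude. The slopes have size $a_n=n^{1/\gamma-1}$, and detrending leaves noise of size $a_nn^{-1/2}$. The location function leaves a signal of size $1$, and the scale function one of size $a_n^{1-\gamma}$. The main work is to show that these signals cannot cancel in the contrasts.

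For PALS without any modification, the cost is exactly two eigenvectors.

\begin{corollary}\label{raw}
Assume \eqref{model} with $0<\gamma<1$. For $q<d+2$, $\|(I_p-\hat P_q)P\|$ has exact order $1$. If $d\le2$ and $\gamma>\gamma^*$, then $\|(I_p-\hat P_{d+2})P\|=O_P(\delta_n)$.
\end{corollary}

The value $2/3$ is a property of the fits themselves.

\begin{theorem}\label{tv}
Assume \eqref{model} with $0<\gamma<2/3$. The total variation distance between the laws of $(\hat\theta_1,\ldots,\hat\theta_K)$ under $(m,\sigma)$ and under $(0,\sigma)$ tends to zero.
\end{theorem}

Thus below $2/3$ no test based on the fitted hyperplanes can even detect $m$.

\section{Examples}

Let $X\sim N(0,I_{10})$ and $\tau_k=k/10$ for $k=1,\ldots,9$. Model II of Soale and Dong (2020) is
\[
Y=3\sin\{(X_1+X_2)/4\}+3\sin\{(X_3+X_4)/4\}+\varepsilon ,
\]
with $d=2$. It is invariant under exchanging $(X_1,X_2)$ and $(X_3,X_4)$. With normal errors, uniqueness of $\theta_\tau$ forces every $\beta_\tau$ to be a multiple of $(1,1,1,1,0,\ldots,0)^\top$. Population PALS therefore misses one direction for all $\tau$ and $\lambda$. With Student errors on $0.8$ degrees of freedom, detrended PALS recovers both directions at rate $n^{-1/4}$.

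Likewise, for $Y=X_1^2+\varepsilon$ all population slopes vanish if $E|\varepsilon|<\infty$. For $2/3<\gamma<1$, the span of the three leading eigenvectors of $\hat\Lambda$ contains the first coordinate direction in the limit. For $Y=e^{X_1}\varepsilon$, consistency extends to $\gamma>1/2$. Table \ref{rates} collects the rates for additive errors.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
tail index & PALS & detrended PALS\\
\hline
$1<\gamma<2$ & $n^{1/\gamma-1}$ & $n^{-1/2}$\\
$2/3<\gamma<1$ & inconsistent & $n^{1/\gamma-3/2}$\\
$0<\gamma\le2/3$ & inconsistent & inconsistent\\
\hline
\end{tabular}
\caption{Rates for $Y=m(X)+\varepsilon$. The first row is under the conditions of Theorem \ref{finite}.}
\label{rates}
\end{table}

\section{Conclusion}

Heavy tails spoil each PALS slope, but they spoil all slopes along the same two directions. Using several levels, which was meant to capture heteroscedasticity, thus also protects the span.

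Our results are asymptotic with $p$, $\lambda$ and the levels fixed, and we have not studied finite samples. Detrending uses normality of $X$. The boundary case $\gamma=1$ is covered only by Theorem \ref{two}. The threshold $1/2$ is shown to be sharp for $\hat P^*$, but we have no analogue of Theorem \ref{tv} for it. Finally, methods that slice the response are unaffected by its tails. Section 4 describes what PALS retains, and does not claim that PALS is faster than such methods when the mean is infinite.

\section*{Appendix A}

\noindent{\bf Proof of Theorem \ref{pop}}. Given $(Y,PX)$, the vector $W=QX$ is spherical in $\cS^\perp$. The variable $g_\tau(Y,t)$ depends on $W$ only through $\beta^\top W$, and is increasing in it. Hence $E\{g_\tau(Y,t)W\}=cQ\beta$ for some $c\ge0$. Take $\omega_\tau(\theta)=\lambda^{-1}+c$. If $X$ is normal, then $W$ is independent of $(Y,PX)$, and Stein's identity gives the same equation with $c=E\{w_\tau(Y-t)\}$. \eop

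\noindent{\bf Proof of Corollary \ref{noloss}}. Let $e_\tau$ be the $\tau$-expectile of $Y$ and $t=\theta_\tau^\top\tX$. The equation for $\theta_\tau$ and the monotonicity of $\psi_\tau$ give
\begin{align*}
\lambda^{-1}\|\beta_\tau\|^2&=E\{\psi_\tau(Y-t)(t-e_\tau)\}\le E\{\psi_\tau(Y-e_\tau)(t-e_\tau)\}\\
&=\beta_\tau^\top\big[(1-\tau)E(YX)+(2\tau-1)E\{(Y-e_\tau)_+X\}\big].
\end{align*}
As $\tau\to1$, $e_\tau$ increases to the essential supremum of $Y$, so $\beta_\tau\to0$. Replacing $Y$ by $-Y$ gives the same limit as $\tau\to0$. Thus, if $\omega_\tau v^\top\beta_\tau$ is affine in $\tau$, it is zero. It follows that the second divided differences of $\tau\mapsto\omega_\tau\beta_\tau$ span the same space as the $\beta_\tau$. Choose finitely many that form a basis. The curve is continuous, by strong monotonicity and the absence of atoms. So they remain a basis when their nodes move to nearby levels, and they then lie in $\spn(M)$. \eop

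\noindent{\bf Proof of Theorem \ref{two}}. Let $G_{n,k}(\theta)=\lambda^{-1}(0,\hat\Sigma\beta)+E_n\{g_k(Y,t)\tX\}$. The first order condition is
\begin{equation}\label{foc}
G_{n,k}(\hat\theta_k)=\tau_kU_n^+-(1-\tau_k)U_n^- .
\end{equation}
Since $\theta^\top G_{n,k}(\theta)\ge\min(\tau_k,1-\tau_k)E_n(t^2)$, we have $\hat\theta_k=O_P(a_n)$. Define
\[
h_k(\theta;x,y)=w_k(y-t)\beta-g_k(y,t)x-\lambda^{-1}(xx^\top-I_p)\beta ,\qquad t=\theta^\top\tilde x .
\]
Both $h_k$ and $g_k(y,t)\tilde x$ are positively homogeneous of degree one in $(\theta,y)$. For $\theta$ in a fixed ball they have the envelope $c\|\tilde x\|^2$, which is free of $y$. They are built from indicators of half-spaces and functions that are Lipschitz in $\theta$, so their uniform covering numbers are polynomial. The maximal inequality (van der Vaart, 1998, Lemma 19.38) therefore bounds the expected supremum of $\G_n=\sqrt n(E_n-E)$ over these classes, uniformly in the law of the response. Applying it to $Y/a_n$ gives
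\begin{equation}\label{unif}
G_{n,k}(\hat\theta_k)-G_k(\hat\theta_k)=O_P(\nu_n),\qquad (E_n-E)h_k(\hat\theta_k)=O_P(\nu_n).
\end{equation}
By \eqref{foc}, \eqref{unif} and Theorem \ref{pop},
\[
\omega_k(\hat\theta_k)Q\hat\beta_k=\tau_kQu_n^+-(1-\tau_k)Qu_n^-+O_P(\nu_n).
\]
This proves the first claim.

The slope part of \eqref{foc} can be rearranged as
\begin{equation}\label{exact}
\hat\omega_k\hat\beta_k=\tau_ku_n^+-(1-\tau_k)u_n^-+E_nh_k(\hat\theta_k)+\lambda^{-1}\bar X\bar X^\top\hat\beta_k .
\end{equation}
The matrix $C$ annihilates the first two terms, and the last is $O_P(a_n/n)$. For normal $X$ we have $Eh_k(\theta)=D_k(\theta)$, so \eqref{Mhat} follows.

For a unit vector $v\in\cS$, suppose $s_d(P\hat M)>0$ and put $x=(P\hat M)^\dagger v$. Then $v=\hat Mx-Q\hat Mx$ and $\|x\|\le1/s_d(P\hat M)$. By \eqref{Mhat}, $Q\hat M=O_P(\nu_n)$. By the first claim,
\[
\|(I_p-\hat P_{d+2})\hat M\|\le(1+\lambda^{-1})s_{d+3}([\hat\beta_k])=O_P(\nu_n).
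\]
These bounds give \eqref{contain}. \eop

We need a standard perturbation formula in a form that does not depend on the largest singular value.

\begin{lemma}\label{pert}
Let $A$ have $p$ rows, with $s_d(PA)>0$ and $\eta=\|QA\|/s_d(PA)\le1/2$. Let $\Pi$ project onto its $d$ leading left singular vectors, and let $R=QA(PA)^\dagger$. Then $\Pi-P=R+R^\top+O(\eta^2)$, with an absolute constant.
\end{lemma}

\noindent{\bf Proof}. Write $AV=US$ and $A^\top U=VS$ for the $d$ leading singular triples. Then $\|S^{-1}\|\le1/s_d(PA)$, so $QU=QAVS^{-1}$ has norm at most $\eta$. Let $\Pi_0=(PA)^\dagger PA$. The matrix $(I-\Pi_0)V=(I-\Pi_0)(QA)^\top QUS^{-1}$ has norm at most $\eta^2$. Hence $QU=QA\Pi_0VS^{-1}+O(\eta^3)=RU+O(\eta^3)$. Since $PUU^\top P=P+O(\eta^2)$ and $\Pi=UU^\top$, the result follows. \eop

\noindent{\bf Proof of Theorem \ref{finite}}. (a) The law of large numbers, \eqref{foc} and \eqref{unif} give $\hat\theta_k\to\theta_k$ in probability. In the absence of atoms, $w_k(Y-t)$ and $h_k$ are continuous in $\theta$ in mean square. Thus $\hat\omega_k\to\omega_k$ and $\hat M\to M$ in probability. Since $QD_k=0$ and $Q\beta_k=0$, \eqref{exact} and asymptotic equicontinuity yield
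\[
\sqrt n\,Q\hat M=[\G_nQh_k(\theta_k)]C+o_P(1)=-\G_n(W\xi^\top)+o_P(1).
\]
Here $\|\xi\|\le c\|\tX\|$, and $\xi$ is independent of $W=QX$. So $\sqrt n\,Q\hat M\tod N$. Now apply Lemma \ref{pert} and \eqref{contain}.

(b) Put $r_n=n^{1/\gamma-1}$. Given the responses, $Qu_n^+$ and $Qu_n^-$ are independent centered normal vectors with covariances $n^{-2}\sum_i(Y_i)_\pm^2\,Q$. The variables $n^{-2/\gamma}\sum_i(Y_i)_\pm^2$ have positive stable limits. As $p-d\ge2$, both singular values of $(Qu_n^+,Qu_n^-)$ have exact order $r_n$.

By \eqref{exact}, column operations turn $[\hat\beta_k]$ into $(\hat M,z^+,z^-)$ with $Qz^\pm=Qu_n^\pm+O_P(n^{-1/2})$. Subtracting $\hat M(P\hat M)^\dagger z^\pm$ from $z^\pm$ then gives
\[
(P\hat M,\ Qu_n^+,\ Qu_n^-)+O_P(n^{-1/2}).
\]
These operations and their inverses are $O_P(1)$, and $n^{-1/2}=o(r_n)$. This proves the claims about eigenvalues. Finally,
\[
Q[\hat\beta_k](P[\hat\beta_k])^\dagger=Qu_n^+x_1^\top-Qu_n^-x_2^\top+o_P(r_n),
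\]
where the fixed vectors $x_1,x_2$ have sum $(\sum_k\beta_k\beta_k^\top)^\dagger\sum_k\beta_k/\omega_k\ne0$. Lemma \ref{pert} completes the proof. \eop

\section*{Appendix B}

Throughout this appendix, \eqref{model} holds with $0<\gamma<1$, and $a_n=n^{1/\gamma-1}$. Let $P_1$ project onto $\cS_1$, and put $P_0=P-P_1$ and $J_n=P_0+a_n^{1-\gamma}P_1$. Let $\cO=\{\theta:Q\beta\ne0\}$.

Let $G_k^\circ$ be the map \eqref{G} for the response $Y\equiv0$. With $\Phi$ the standard normal distribution function, for $\beta\ne0$ we have
\begin{equation}\label{G0}
G_k^\circ(\theta)=
\begin{pmatrix}
(1-\tau_k)\alpha+(1-2\tau_k)E(t_-)\\
\{\lambda^{-1}+1-\tau_k+(2\tau_k-1)\Phi(-\alpha/\|\beta\|)\}\beta
\end{pmatrix}.
\end{equation}
Its inverse $T_k$ is Lipschitz, positively homogeneous, and preserves the direction of the slope part. By the inverse function theorem, $T_k$ is real analytic on $\cO$. Define $F=F_0+F_1$ by
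\begin{align*}
F_0(\theta)&=E\{\I(t<0)P_0\nabla m(X)\},\\
F_1(\theta)&=-(1-\gamma)^{-1}E\{(c_+t_+^{1-\gamma}+c_-t_-^{1-\gamma})\nabla(\sigma^\gamma)(X)\}.
\end{align*}
These are homogeneous of degrees $0$ and $1-\gamma$. Each is the mean of a fixed, exponentially bounded function of $(PX,t)$. On $\cO$ this vector is nondegenerate normal in $\cS\times\R$, with natural parameters analytic in $\theta$. Hence $F_0$ and $F_1$ are analytic on $\cO$.

\begin{lemma}\label{limit}
There are independent random vectors $U^+,U^-$ with densities on $\R^{p+1}$ such that the following holds. Put
\[
V_k=\tau_kU^+-(1-\tau_k)U^-,\quad \vartheta_k=T_k(V_k),\quad \bF=[(2\tau_k-1)F(\vartheta_k)]C .
\]
For a single block, $\hat M=J_n\bF_n+\nu_n\bN_n$ with $Q\bF_n=0$, and jointly
\[
([\hat\theta_k]/a_n,\ \bF_n,\ \bN_n)\tod([\vartheta_k],\ \bF,\ \bN).
\]
Given $U^\pm$, the matrix $\bN$ is centered normal with nonsingular covariance.
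\end{lemma}

\noindent{\bf Proof}. Replacing $Y_\pm$ by $\sigma(X)\varepsilon_\pm$ changes $U_n^\pm$ by $O_P(1)$. By the lemma of Breiman (1965), the vector $\sigma(X)(\varepsilon_+\tX,\varepsilon_-\tX)$ is regularly varying with index $\gamma$. Since $\gamma<1$, $(U_n^+,U_n^-)/a_n$ converges without centering to a stable vector $(U^+,U^-)$ (Resnick, 2007, Chapter 7). Its L\'evy measure lives on the union of the two coordinate subspaces, so $U^+$ and $U^-$ are independent. Neither is supported on a hyperplane, and a stable law with this property has a density (Sato, 1999, Theorem 27.13).

Dominated convergence gives $G_k(a_n\theta)/a_n\to G_k^\circ(\theta)$ locally uniformly. With \eqref{foc} and \eqref{unif}, this gives the limit of $\hat\theta_k/a_n$. Almost surely all $\vartheta_k$ lie in $\cO$, and no two have parallel slope parts.

Apply Stein's identity given $\varepsilon$ to $g_k(Y,t)$, which is locally Lipschitz in $X$. We obtain
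\[
D_k(\theta)=(2\tau_k-1)E\big[\{\I(Y>t)-\I(Y>0)\}(\nabla m+\varepsilon\nabla\sigma)\big].
\]
The integrand vanishes unless $|\varepsilon|\le(|t|+|m|)/\sigma$, so it is integrable. Integration by parts shows that
\[
E\{\varepsilon_\pm\I(\varepsilon_\pm\le u)\}\sim\frac{\gamma}{1-\gamma}c_\pm u^{1-\gamma}\qquad(u\to\infty),
\]
and the left side is at most $cu^{1-\gamma}$ for all $u>0$. Thus, if $\theta_n\to\theta\in\cO$, dominated convergence yields
\begin{align*}
P_0D_k(a_n\theta_n)&\to(2\tau_k-1)\big[F_0(\theta)-E\{\I(Y>0)P_0\nabla m\}\big],\\
a_n^{\gamma-1}P_1D_k(a_n\theta_n)&\to(2\tau_k-1)F_1(\theta).
\end{align*}
The term that is free of $\theta$ is annihilated by $C$. Hence $\bF_n=J_n^\dagger[D_k(\hat\theta_k)]C$ converges to $\bF$.

By \eqref{exact} and homogeneity,
\[
\bN_n=[\G_nh_k(\hat\theta_k/a_n;X,Y/a_n)]C+o_P(1).
\]
Uniformly on compact subsets of $\cO$, the difference $h_k(\theta;X,Y/a_n)-h_k(\theta;X,0)$ tends to zero in mean square. By the entropy bound in the proof of Theorem \ref{two}, its empirical process tends to zero uniformly (van der Vaart, 1998, Theorem 19.28). The processes $\G_nh_k(\theta;X,0)$ converge to continuous Gaussian processes $\G h_k(\theta;X,0)$. Any joint limit of finitely many of their coordinates and $U_n^\pm/a_n$ is infinitely divisible. Its Gaussian part lies in the first group of coordinates and its L\'evy measure in the second, so the groups are independent. This gives joint convergence, with $\bN=[\G h_k(\vartheta_k;X,0)]C$.

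It remains to prove nonsingularity. A nonzero linear functional of $\bN$ equals $\G f$, where $f(x)=\sum_kz_k^\top h_k(\vartheta_k;x,0)$, the $z_k$ are not all zero, and $\sum_kz_k=0$. The function $f$ is a polynomial on each cell cut out by the distinct hyperplanes $\vartheta_k^\top\tilde x=0$. Across the $k$th hyperplane, this polynomial changes by a constant plus $\pm(2\tau_k-1)(\vartheta_k^\top\tilde x)(z_k^\top x)$. If $f$ were constant almost everywhere, then $z_k=0$ whenever $\tau_k\ne1/2$. Since $\sum_kz_k=0$, all $z_k$ would vanish. \eop

\begin{lemma}\label{rank}
Let $\cE\subseteq\cS$ be a fixed subspace of dimension one or two, with projection $P_\cE$. Then $P_\cE\bF$ has rank $\dim\cE$ almost surely.
\end{lemma}

\noindent{\bf Proof}. Relabel four levels different from $1/2$ as $\tau_1<\cdots<\tau_4$. Taking second divided differences, we see that the column space of $\bF$ contains
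\[
A=\sum_{j=2}^4e_jF\{T_j(V_j)\}\quad\text{and}\quad A'=\sum_{j=1}^3e_j'F\{T_j(V_j)\},
\]
where all $e_j$ and $e_j'$ are nonzero constants and $\sum_je_j=0$. Put $V=V_1$ and $R=U^++U^-$, so that $V_j=V+(\tau_j-\tau_1)R$. The pair $(V,R)$ has a density. Both $A$ and $A'$ are analytic in $(V,R)$ on the set where $V_1,\ldots,V_4\in\cO$. This set is connected, being the complement of four subspaces of codimension $p-d\ge2$. It therefore suffices to show that a suitable coordinate or determinant is not identically zero. At $V=0$, the vector $A$ becomes
\[
A_0(R)=\sum_{j=2}^4e_jF\{(\tau_j-\tau_1)T_j(R)\}.
\]

\emph{Step 1. If $v\in\cS$ and $v^\top A_0\equiv0$ on $\cO$, then $v=0$.} By homogeneity, the contributions of $F_0$ and $F_1$ vanish separately. Fix a unit vector $u$ with $Qu\ne0$. Take $R=(r,u)$ and write $T_j(R)=y_j\cdot(x_j,u)$, where $y_j>0$ and $x_j$ are continuous in $r$. By \eqref{G0}, as $r\to\infty$,
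\[
y_j=(\lambda^{-1}+1-\tau_j)^{-1},\qquad x_j=\kappa_jr,\qquad \kappa_j=1+\frac1{\lambda(1-\tau_j)},
\]
up to errors that decay faster than every power of $r$. Note that $\kappa_2<\kappa_3<\kappa_4$.

First let $q=v^\top\nabla(\sigma^\gamma)$ and $\mu_l=E\{q(X)(u^\top X)^l\}$. Taylor expansion on the event $|u^\top X|\le x/2$ gives the asymptotic series
\[
v^\top F_1(x,u)\sim-\frac{c_+}{1-\gamma}\sum_{l\ge0}\binom{1-\gamma}{l}\mu_l\,x^{1-\gamma-l},\qquad x\to\infty .
\]
None of the binomial coefficients is zero. Comparing powers of $r$ gives $\mu_l\sum_j\tilde e_j\kappa_j^{-l}=0$ for all $l$, with nonzero constants $\tilde e_j$. For large $l$ the term $j=2$ dominates, so $\mu_l=0$. The entire function $s\mapsto E\{q(X)e^{isu^\top X}\}$ is thus a polynomial. It tends to zero along the real line, so it vanishes. The admissible $u$ are dense in the sphere, and Fourier uniqueness gives $q=0$. Hence $v=P_0v$.

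Next let $q=v^\top\nabla m$ and
\[
H(x)=v^\top F_0(x,u)=E\{q(X)\I(u^\top X<-x)\}.
\]
We have $\sum_je_jH(x_j)=0$, and $x_2$ takes all large values. Put $\bar H(x)=\sup_{y\ge x}|H(y)|$. There are then $c$ and $\varrho>1$ such that $\bar H(x)\le c\bar H(\varrho x)$ for all large $x$. Since $\bar H$ decays faster than every power, iteration shows that $H(x)=0$ for large $x$. By analyticity $H\equiv0$, so $E\{q(X)\mid u^\top X\}=0$. Again $q=0$. Thus $v$ is orthogonal to $\cS$, and $v=0$.

Since $A$ is continuous at $V=0$, this settles the case $\dim\cE=1$.

\emph{Step 2. The case $\dim\cE=2$.} Suppose that the determinant of $P_\cE A$ and $P_\cE A'$ vanishes identically. By Step 1, choose $R\in\cO$ with $P_\cE A_0(R)\ne0$, and a unit vector $v\in\cE$ orthogonal to $A_0(R)$. For $\theta\in\cO$, take $V=sG_1^\circ(\theta)$ and let $s\downarrow0$. Then
\[
A=A_0(R)+O(s),\qquad A'=e_1'\{F_0(\theta)+s^{1-\gamma}F_1(\theta)\}+A_0'(R)+O(s),
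\]
where $A_0'(R)$ does not depend on $\theta$. The vanishing determinant forces $v^\top A'=O(s)$. So $v^\top F_0$ is constant and $v^\top F_1=0$ on $\cO$. Since $\sum_je_j=0$, we get $v^\top A_0\equiv0$, contrary to Step 1. \eop

The dimension two in Lemma \ref{rank} cannot be raised. If $m(x)=\|Px\|^2$ and $\sigma=1$, then $F(\theta)$ is a multiple of $P\beta$ by symmetry, so $\bF$ has rank at most two.

\medskip
\noindent{\bf Proof of Theorem \ref{main}}. Let $n$ now denote the block size, which changes rates only by constants. Let $\bF_n,\bN_n,\bF,\bN$ denote the matrices of the $L$ independent blocks placed side by side. Apply Lemma \ref{rank} to each block in turn, conditionally on the earlier ones, with $\cE$ orthogonal to their columns. Each block raises the rank by two, or up to $d$. Hence $\bF$ has rank $d$ almost surely. Let $P_*=P_0$ if $P_0\ne0$, and $P_*=P_1$ otherwise. Then $\|\nu_nJ_n^\dagger\|=\delta_n$ and $\nu_nJ_n^\dagger/\delta_n\to P_*$.

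Suppose $\gamma>\gamma^*$, so that $\delta_n\to0$. Then $P\hat M=J_n\bF_n'$ with $\bF_n'=\bF_n+\nu_nJ_n^\dagger\bN_n\tod\bF$. Therefore
\begin{equation}\label{gap}
\nu_n/s_d(P\hat M)=O_P(\delta_n),\qquad \delta_n^{-1}Q\hat M(P\hat M)^\dagger\tod Q\bN\bF^\dagger P_* .
\end{equation}
The limit is almost surely nonzero by Lemma \ref{limit}. Lemma \ref{pert} gives the exact order $\delta_n$.

Suppose $\gamma\le\gamma^*$. Let $v$ be a unit vector in the range of $P_*$, and put
\[
A_n=\{I_p-P_1+\min(1,n^{1/2-\gamma})P_1\}\hat M/\nu_n .
\]
The factor in braces is a contraction that fixes $v$. Hence
\begin{equation}\label{incons}
\|\hat P^*v\|\le\frac{\|\hat M^\top v\|}{s_d(\hat M)}\le\frac{\|A_n^\top v\|}{s_d\{(I_p-vv^\top)A_n\}} .
\end{equation}
By Lemma \ref{limit}, $A_n$ converges in distribution to
\[
A=\begin{cases}
\bN+\I(\gamma=1/2)P_1\bF&\text{if }\gamma\le1/2,\\
P_1\bF+(I_p-P_1)\bN+\I(\gamma=2/3)P_0\bF&\text{if }\gamma>1/2 .
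\end{cases}
\]
In the second case $P_1v=0$, and $P_1\bF$ has rank $\dim\cS_1$. The matrix $A$ has at least $d$ columns, and $\bN$ is nonsingular normal given the stable vectors. In both cases, then, $(I_p-vv^\top)A$ has rank at least $d$ almost surely. Given this matrix, $A^\top v$ has an everywhere positive density. So the limit of the right side of \eqref{incons} is below $1/2$ with positive probability, and $\hat P^*$ is not consistent. \eop

\noindent{\bf Proof of Corollary \ref{raw}}. The second claim follows from \eqref{contain} and \eqref{gap} with $L=1$. For the first it suffices to take $q=d+1$. By Lemma \ref{limit}, $[\hat\beta_k]/a_n$ converges to a matrix of rank two. Its range is spanned by the slope parts of $U^\pm$, and almost surely meets $\cS$ only at zero. Thus, with probability tending to one, $\cS+\mathrm{range}(\hat P_2)$ has dimension $d+2$. It then contains a unit vector $v+u$ orthogonal to the range of $\hat P_q$, where $v\in\cS$, $u\in\mathrm{range}(\hat P_2)$ and $\|v\|=O_P(1)$. Hence $1=\|(I_p-\hat P_q)v\|\le\|(I_p-\hat P_q)P\|\,\|v\|$. \eop

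\noindent{\bf Proof of Theorem \ref{tv}}. We smooth both laws by a statistically negligible perturbation of the predictors. This is in the spirit of the superstructure method of Davydov, Lifshits and Smorodina (1998). Index the models $(0,\sigma)$ and $(m,\sigma)$ by $j=0$ and $j=1$, and build both from the same $(X_i,\varepsilon_i)$. The limit $\vartheta=(\vartheta_k)$ in Lemma \ref{limit} is the same for both.

\emph{Step 1. Choice of the perturbation.} Put
\[
f_k(\theta;x)=g_k(0,\theta^\top\tilde x)\tilde x+\lambda^{-1}(0,xx^\top\beta).
\]
For a smooth, compactly supported vector field $\chi$, stack the vectors $E\{\partial_xf_k(\vartheta_k;X)\chi(X)\}$, $k\le K$, with $\vartheta$ held fixed. Almost surely, these stacked vectors span $\R^{K(p+1)}$ as $\chi$ varies. Indeed, if $(z_k)$ is orthogonal to all of them, the continuous piecewise polynomial $\sum_kz_k^\top f_k(\vartheta_k;x)$ is constant. Across the $k$th hyperplane it changes by $\pm(2\tau_k-1)(\vartheta_k^\top\tilde x)(z_k^\top\tilde x)$, so $z_k=0$ when $\tau_k\ne1/2$. If $\tau_k=1/2$, the quadratic part and then the linear part of the remaining term give $z_k=0$.

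Fix $\zeta>0$. From a countable dense family we can choose nonrandom $\chi_1,\ldots,\chi_r$ such that the matrix $\Gamma(\vartheta)$ of their stacked vectors is onto with probability at least $1-\zeta$. Choose $c_0$ with $\pi=\Pr(|\varepsilon|\le c_0)>0$. For $z\in\R^r$ define
\[
X_i(z)=X_i+n^{-1/2}\,\I(|\varepsilon_i|\le c_0)\sum_{l=1}^rz_l\chi_l(X_i).
\]
For bounded $z$, the density of $(X_i(z),\varepsilon_i)$ relative to $(X_i,\varepsilon_i)$ is uniformly $1+O(\|z\|n^{-1/2})$. The Hellinger distance between the two samples is therefore $O(\|z\|)$. Fix a ball $\mathcal B$ about zero on which their total variation distance is at most $\zeta$ for all large $n$.

\emph{Step 2. Linearization.} Let $Y_i^j(z)$ be the response of model $j$ at $(X_i(z),\varepsilon_i)$. Let $\Theta_n^j(z)$ stack the resulting fits divided by $a_n$, and put $\Theta_n=\Theta_n^0(0)$, with blocks $\Theta_{n,k}$. The $k$th block of $\Theta_n^j(z)$ is the zero of
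\[
\Psi_k^j(\theta,z)=\lambda^{-1}(0,\hat\Sigma(z)\beta)-E_n\big[\psi_k\{Y^j(z)/a_n-\theta^\top\tX(z)\}\tX(z)\big].
\]
Since $\psi_k$ is Lipschitz and $\gamma<2/3$,
\begin{equation}\label{close}
\sup_\theta\|\Psi_k^1(\theta,0)-\Psi_k^0(\theta,0)\|=O_P(1/a_n)=o_P(n^{-1/2}).
\end{equation}
The map $\Psi_k^j$ is locally Lipschitz. Let $\Gamma_k$ be the $k$th block of rows of $\Gamma$. Uniformly over almost all $(\theta,z)$ with $z\in\mathcal B$ and $\|\theta-\Theta_{n,k}\|\le n^{-1/4}$,
\begin{equation}\label{deriv}
\partial_\theta\Psi_k^j=\nabla G_k^\circ(\Theta_{n,k})+o_P(1),\qquad \sqrt n\,\partial_z\Psi_k^j=\pi\Gamma_k(\Theta_n)+o_P(1).
\end{equation}
To see this, note that the first derivative depends on the responses only through the bounded weights $w_k$ of the residuals. Apart from a negligible term from $\bar X\bar X^\top$, the second involves only observations with bounded $(X_i,\varepsilon_i)$. For these, $Y/a_n$ and its gradient in $x$ are $O(1/a_n)$. In both derivatives, the weights equal $w_k(-\Theta_{n,k}^\top\tX_i)$ outside a common set containing a fraction $o_P(1)$ of the sample. This is because $Y/a_n\to0$, the limiting slope is nonzero, and thin slabs have uniformly small empirical measure. The uniform law of large numbers now gives \eqref{deriv}.

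Strong monotonicity in $\theta$, with \eqref{close} and \eqref{deriv}, shows that $\Theta_n^j(z)-\Theta_n=O_P(n^{-1/2})$ uniformly on $\mathcal B$, and that $\Theta_n^j(0)-\Theta_n=o_P(n^{-1/2})$. Subtracting the equations at two values of $z$ and using \eqref{deriv}, we get
\begin{equation}\label{lin}
\sqrt n\{\Theta_n^j(z)-\Theta_n\}=A_nz+e_n^j(z).
\end{equation}
Here $A_n$ has blocks $-\pi\{\nabla G_k^\circ(\Theta_{n,k})\}^{-1}\Gamma_k(\Theta_n)$ for both values of $j$. The supremum and the Lipschitz constant of $e_n^j$ on $\mathcal B$ are $o_P(1)$.

\emph{Step 3. Comparison of the laws.} The map $\Gamma$ is continuous wherever the slopes are nonzero. So there is a constant $c$ such that, for large $n$ and with probability at least $1-2\zeta$, $A_n$ is onto and $\|A_n^\dagger\|\le c$. On this event the right side of \eqref{lin} equals $A_n\{z+A_n^\dagger e_n^j(z)\}$. With probability tending to one, the map in braces is injective. Its Jacobian is uniformly $1+o_P(1)$, and it moves points by $o_P(1)$. It therefore changes the uniform law on $\mathcal B$ by $o_P(1)$ in total variation.

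Let $Z$ be uniform on $\mathcal B$ and independent of the data. On the event above, the conditional laws of $\Theta_n^0(Z)$ and $\Theta_n^1(Z)$ given the data are both within $o_P(1)$ of that of $\Theta_n+n^{-1/2}A_nZ$. Their unconditional laws are thus within $2\zeta+o(1)$ of each other. By Step 1, the law of $\Theta_n^j(Z)$ is within $\zeta$ of that of $\Theta_n^j(0)$. The distance in the theorem is at most $4\zeta+o(1)$, and $\zeta$ is arbitrary. \eop

\end{document}
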